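\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythm}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{myas}{Assumption}
\newtheorem{myrem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Post}{\operatorname{Post}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}
\title{Optimal state-and-fault estimation for multi-agent systems under noise: a threshold at one quarter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $M$ linear agents, not necessarily identical, that are observed through relative state measurements on a connected graph. Process and measurement noise are bounded. At each step up to $s\ge1$ agents suffer arbitrary faults, and the faulty set may change. Without noise and from a known initial state, exact estimation is known to be possible if and only if $s<M/2$. We show that the noisy problem has a second threshold, at $M/4$.

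If $s<M/4$, the smallest achievable worst-case errors for the state and the fault are given by the powers of one finite matrix, after a finite transient and up to factors that depend only on the system. A centralized recursive estimator, whose size does not grow with time, attains both errors up to such factors. For rational data, exponential growth of the optimal state error is then decidable. It is decidable in polynomial time for fixed agent dimension, and PSPACE-hard in general. In contrast, for every $M$ and $s$ with $M/4\le s<M/2$, some networks obey no such matrix law, and exponential growth is undecidable when the agent dimension is part of the input.
\end{abstract}

\section{Introduction}
Vehicle formations and robot teams often run for long periods without an absolute reference. The agents then see only differences between their states. A displacement common to all agents is invisible in these data, and has to be inferred from the dynamics. Noise makes this inference inexact, and faults or attacks can conceal the evidence that would correct it. A designer therefore needs to know whether the estimation error can be kept bounded and, if not, how fast it must grow.

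Much is known when the set of attacked components is \emph{fixed}. Exact recovery is then characterized by sparse observability and by zero dynamics \cite{fawzi,pasqualetti,showkatbakhsh}. For sensor attacks, bounded error under noise is characterized by sparse detectability \cite{nakahira}. These results reduce the problem to finitely many time-invariant systems, one for each attacked set. No such reduction is apparent when the set \emph{moves}, because the number of fault histories grows exponentially with time. A recent survey is \cite{survey}.

Hashimoto, Chong and Dimarogonas \cite{source} studied moving faults under relative measurements. They proved that a recursive $\ell_1$ estimator, started from the true state and fed noise-free data, is exact if and only if fewer than half of the $M$ agents are faulty at each step. They also gave an error bound that is multiplied by a factor at every step without an absolute measurement, and they left the growth of the error under measurement noise as an open problem.

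We study error growth for the \emph{best possible} estimator, with heterogeneous agents, bounded process and measurement noise, and an uncertain initial state. Let $s\ge1$ bound the number of faulty agents per step. Our results are the following.
\begin{enumerate}
\item For $s<M/4$ we construct a finite matrix $K$ such that, after a finite transient, the minimax state error at time $k$ is within constant factors of
\[
d\|K^k\|+\delta+\delta\sum_{j<k}\|K^j\| .
\]
Here $d$ bounds the initial error and $\delta$ bounds the noise. A similar formula holds for the fault. Thus $K$ plays the role of the unobservable block in the Kalman decomposition. Finitely many periodic fault schedules are as harmful, up to a constant, as all schedules together.
\item We show that one quarter is the exact threshold. For each pair with $M/4\le s<M/2$, the growth law and the periodic worst case both fail for some network, and exponential growth is undecidable. For $s<M/4$ it is decidable, in polynomial time when the agent dimension is fixed, and it is PSPACE-hard when that dimension varies.
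\item For $s<M/4$ we give a recursive estimator that attains both minimax errors up to constant factors. At each step it solves a fixed number of linear programs of fixed size.
\end{enumerate}

The closest work on moving faults is that of Poe, Mallada and Vidal \cite{poe}. They introduced weakly unobservable and strongly reachable subspace arrangements, and characterized noise-free left invertibility through these arrangements and through periodic supports. Our arrangement $Y$ follows their idea. The new steps are to show that below one quarter the invisible dynamics permutes the subspaces of $Y$, that it has an exact finite linearization, and that this linearization determines the optimal error under noise. The linearization uses an invariant space of observables, in the sense of Koopman \cite{brunton}.

Banks of set-valued observers have been used against sparse attacks in \cite{khajenejad,niazi}. As \cite{niazi} points out, the number of sets can grow exponentially with time, and reducing it costs accuracy. Our estimator merges hypotheses with the same recent history, as in multiple-model filtering \cite{blom}, and it uses the time-varying coordinates of interval observers \cite{mazenc}. We prove that this merging loses only a constant factor over an infinite horizon. The negative results for $s\ge M/4$ are short reductions to known phenomena in switched systems \cite{blondel,protasov,morris}. The main work is to exclude those phenomena for $s<M/4$.

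Section~II collects preliminaries and Section~III states the problem. Section~IV determines the optimal errors, Section~V treats sharpness and complexity, and Section~VI describes the estimator. Examples and conclusions follow in Sections~VII and~VIII. Proofs are in the appendices.

\smallskip\noindent
\textbf{Notation:} $\|\cdot\|$ is the maximum norm or its induced matrix norm, and $\dist$ is the corresponding distance. Absolute values and inequalities of vectors and matrices are entrywise, and $\one$ is a vector of ones. The letter $c$ denotes a positive constant that may change between occurrences. It may depend on the system matrices, the graph and $s$, but not on time, $d$, $\delta$ or the signals. We write $O(\delta)$ for a vector of norm at most $c\delta$, and $a\asymp b$ if $a\le cb$ and $b\le ca$. An empty matrix has norm and spectral radius zero.

\section{Preliminaries}
\subsection{Graph theory}
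Let $\mathcal G=(\mathcal V,\mathcal E)$ be a weakly connected graph on $\mathcal V=\{1,\dots,M\}$ with incidence matrix $D$, and put $C=D^{\mathsf T}\otimes I_n$. We split $e\in\R^{nM}$ into blocks $e_i\in\R^n$. Summing along a path gives
\begin{equation}\label{path}
\|e_i-e_j\|\le (M-1)\|Ce\|,\qquad i,j\in\mathcal V .
\end{equation}
In particular, $\ker C=\{\one\otimes\xi:\xi\in\R^n\}$.

\subsection{Subspace arrangements}
An \emph{arrangement} is a finite union of linear subspaces. Its \emph{components} are the maximal subspaces that it contains. A real subspace contained in a finite union of subspaces lies in one of them, so the components occur in every such representation.

For a fixed linear map $\Lambda$ between finite-dimensional normed spaces, we have
\begin{equation}\label{kernel}
\dist(z,\ker\Lambda)\le c\|\Lambda z\| ,
\end{equation}
since both $\dist(z,\ker\Lambda)$ and $\|\Lambda z\|$ are norms on the quotient by $\ker\Lambda$. We also need an elementary fact of plank-covering type, proved in Appendix~\ref{app:convex}.

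\begin{mylem}\label{lem:convex}
Suppose that every point of a convex set $\cS$ is within distance $\varepsilon$ of the union of subspaces $W_1,\dots,W_t$. Then there is one index $j$ such that every point of $\cS$ is within distance $2t^2\varepsilon$ of $W_j$.
\end{mylem}

\section{Problem formulation}
\subsection{Dynamics}
We use the model of \cite{source}, with noise. For $k\ge1$, agent $i$ has state $x_i(k)\in\R^n$ given by
\[
x_i(k)=A_ix_i(k-1)+B_iu_i(k-1)+f_i(k)+v_i(k),
\]
where $u_i$ is a known input sequence, $f_i$ is the fault and $v_i$ is process noise. For $k\ge0$, each edge provides a noisy measurement of the difference between the states at its ends. With $A=\operatorname{diag}(A_i)$ and $B=\operatorname{diag}(B_i)$,
\begin{align}
x(k)&=Ax(k-1)+Bu(k-1)+f(k)+v(k),\label{state}\\
y(k)&=Cx(k)+w(k).\label{output}
\end{align}
In the terminology of \cite{source}, the leader is non-active, and $k$ counts the steps since the last absolute information.

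\begin{myas}\label{as}
There are a known vector $\bar x$, known numbers $d,\delta\ge0$ and a known integer $1\le s<M/2$ such that
\[
\|x(0)-\bar x\|\le d,\qquad \|v(k)\|\le\delta,\qquad\|w(k)\|\le\delta ,
\]
and at most $s$ blocks of $f(k)$ are nonzero for each $k$.
\end{myas}

Let $\Sigma$ be the family of $s$-element subsets of $\mathcal V$. For $\sigma\in\Sigma$, let $F_\sigma$ be the subspace of vectors whose blocks outside $\sigma$ vanish. A \emph{schedule} is a sequence $(\sigma_k)_{k\ge1}$ in $\Sigma$. A \emph{scenario} consists of a schedule and of $x(0),v,w,f$ satisfying Assumption~\ref{as}, with $f(k)\in F_{\sigma_k}$. The size of the faults is unrestricted.

\subsection{Optimal state and fault estimation}
An estimator produces $\hat x(k)$ and $\hat f(k)$ from $y(0),\dots,y(k)$ and the known data. The minimax errors are
\begin{align*}
E_x(k)&=\inf_{\text{estimators}}\ \sup_{\text{scenarios}}\|x(k)-\hat x(k)\|,\\
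E_f(k)&=\inf_{\text{estimators}}\ \sup_{\text{scenarios}}\|f(k)-\hat f(k)\|.
\end{align*}
For a set $\Omega$ of schedules, $E^\Omega_x$ and $E^\Omega_f$ denote the same quantities when the schedule is known to lie in $\Omega$.

We use two standard observations from set-membership estimation \cite{milanese}. If two scenarios have the same outputs, every estimator errs on one of them by at least half their difference. Conversely, selecting any scenario consistent with the outputs gives an error no larger than the supremum of these differences.

\smallskip\noindent
\textit{(Example):} Let $M=5$, $s=n=1$, $A_i=i$ and $\delta=0$. Suppose that no fault occurs and that the $\ell_1$ estimator of \cite{source} has error $\epsilon\one$. Its next error $\epsilon'\one$ minimizes $\sum_i|\epsilon'-i\epsilon|$, so the error triples at each step. On the other hand, let two scenarios with equal outputs differ by $\xi\one$ and then by $\xi'\one$. Then $\xi'=i\xi$ for at least three values of $i$, so $\xi=\xi'=0$. Hence $E_x(k)=0$ for $k\ge1$.

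The behavior of a particular estimator may therefore say little about what is possible. We ask two questions.
\begin{itemize}
\item \textit{How do $E_x(k)$ and $E_f(k)$ depend on time, and can this be determined from the agents' matrices?}
\item \textit{Can they be attained without storing a growing number of fault histories?}
\end{itemize}

\section{Analysis of the optimal errors}
The state differences of two scenarios with equal outputs form a chain of transitions of the following kind.

\begin{mydef}
A pair $(e,e')$ is a \emph{$\delta$-transition} if $\|Ce\|\le2\delta$, $\|Ce'\|\le 2\delta$, and $\dist(e'-Ae,F_\sigma+F_\tau)\le2\delta$ for some $\sigma,\tau\in\Sigma$.
\end{mydef}

One transition involves two fault sets, which explains the threshold $M/2$. Comparing two transitions involves four.

\begin{mylem}\label{lem:lip}
Let $s<M/4$. Any two $\delta$-transitions $(e,e')$ and $(g,g')$ satisfy $\|e'-g'\|\le c(\|e-g\|+\delta)$.
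\end{mylem}

Assume $s<M/4$ for the rest of this section. By Lemma~\ref{lem:lip}, the $0$-transitions form the graph of a function $\varphi:X\to\ker C$, with $X\subseteq\ker C$. Explicitly, $\varphi(\one\otimes\xi)=\one\otimes\xi'$ if and only if $A_i\xi=\xi'$ for at least $M-2s$ agents. The domain $X$ is the union of the subspaces
\[
U_Q=\{\one\otimes\xi: A_i\xi=A_j\xi\text{ for all }i,j\in Q\}
\]
with $|Q|\ge M-2s$. We call these subspaces the \emph{pieces}. The map $\varphi$ is linear on each piece, but it need not extend to a linear map on $\ker C$.

The endpoints of chains of $k$ exact transitions form the arrangement $Y_k$, where
\begin{equation}\label{recursion}
Y_0=\ker C,\qquad Y_{k+1}=\varphi(Y_k\cap X).
\end{equation}

\begin{mylem}\label{lem:core}
Let $s<M/4$ and $\bar L=(M^{n+1}+1)^n$. There is $L$ with $1\le L\le\bar L$ such that $Y_k=Y_L=:Y$ for all $k\ge L$. Each component of $Y$ lies in a piece and is mapped by $\varphi$ isomorphically onto a component. This action permutes the components, and their dimensions sum to at most $\bar L$.
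\end{mylem}

Both lemmas are proved in Appendix~\ref{app:core}. Let $\cW$ be the set of components of $Y$. Let $\cH$ be the space of functions $Y\to\R$ that are linear on every component. Its dimension $N$ is at most $\bar L$. We stack a basis of $\cH$ into a map $\psi:Y\to\R^N$. By Lemma~\ref{lem:core}, the coordinates of $\psi\circ\varphi$, $\varphi$ and $\varphi-A$ belong to $\cH$. Hence there are unique matrices $K,H_x,H_f$ such that, for $e\in Y$,
\begin{equation}\label{lift}
\begin{gathered}
\psi(\varphi(e))=K\psi(e),\qquad \varphi(e)=H_x\psi(e),\\
\varphi(e)-Ae=H_f\psi(e).
\end{gathered}
\end{equation}
If $Y=\{0\}$, these matrices are empty. Up to similarity, $K$ depends only on $A_1,\dots,A_M$ and $s$, and not on the graph. For a matrix $H$ with $N$ columns, put
\[
G_H(k)=d\|HK^k\|+\delta+\delta\sum_{j=0}^{k-1}\|HK^j\| .
\]

\begin{mythm}\label{thm:law}
Suppose that Assumption~\ref{as} holds with $s<M/4$. Then, uniformly in $k>L$ and $d,\delta\ge0$,
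\[
E_x(k)\asymp G_{I_N}(k),\qquad E_f(k)\asymp G_{H_f}(k).
\]
Moreover, there is a finite set $\Omega$ of periodic schedules, independent of $k,d,\delta$, for which $E_x^\Omega$ and $E_f^\Omega$ satisfy the same estimates.
\end{mythm}

\begin{mycor}\label{cor}
In the setting of Theorem~\ref{thm:law}, $E_x(k)\asymp\delta$ if $K$ is empty. Otherwise let $\rho$ be the spectral radius of $K$, and let $\nu$ be the largest size of a Jordan block with an eigenvalue of modulus $\rho$. Then $\rho>0$, $\nu\le n$, and
\[
E_x(k)\asymp
\begin{cases}
d\,k^{\nu-1}\rho^k+\delta,&\rho<1,\\
d\,k^{\nu-1}+\delta\,k^{\nu},&\rho=1,\\
(d+\delta)\,k^{\nu-1}\rho^k,&\rho>1.
\end{cases}
\]
\end{mycor}

The proofs are in Appendix~\ref{app:law}. In particular, for $s<M/4$ and $\delta>0$, an estimator with bounded state error exists if and only if $K$ is Schur stable or empty. This is a detectability test for moving faults.

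\section{Analysis of the threshold}
The condition $s<M/4$ is necessary for each of three consequences of the theory above.

\begin{mythm}\label{thm:sharp}
Fix $M$ and $s$ with $1\le s<M/2$, and fix a weakly connected graph. Let $d=0$ and $\delta=1$. The following are equivalent, where the estimates refer to all sufficiently large $k$.
\begin{enumerate}
\item[(a)] $s<M/4$.
\item[(b)] For all $n$ and $A_1,\dots,A_M$, there are a real $\lambda\ge1$ and an integer $\mu\ge0$ with $E_x(k)\asymp k^\mu\lambda^k$.
\item[(c)] For all $n$ and $A_1,\dots,A_M$, there is a finite set $\Omega$ of periodic schedules with $E^\Omega_x(k)\asymp E_x(k)$.
\item[(d)] Some algorithm decides, given $n$ and rational $A_1,\dots,A_M$, whether $\limsup_kE_x(k)^{1/k}>1$.
\end{enumerate}
\end{mythm}

The proof is in Appendix~\ref{app:sharp}. When $s\ge M/4$, the network contains two disjoint groups of $M-2s$ agents. The invisible displacement can follow either group at each step, and so it can simulate arbitrary switching between two matrices. For a single moving fault, the question in (d) is thus undecidable with three or four agents and decidable with five or more.

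The next result describes the cost of the test below the threshold.

\begin{mythm}\label{thm:complexity}
Consider rational $A_1,\dots,A_M$ and $1\le s<M/4$, and let $\rho$ be the spectral radius of $K$.
\begin{enumerate}
\item[(i)] There is an algorithm that computes $K$ and decides whether $\rho<1$, $\rho=1$ or $\rho>1$. For fixed $n$, its running time is polynomial in $M$ and in the bit length of the matrices.
\item[(ii)] For every fixed such pair $(M,s)$, with $n$ part of the input, it is PSPACE-hard to distinguish networks with empty $K$ from networks with $\rho\ge2$.
\end{enumerate}
\end{mythm}

The proof is in Appendix~\ref{app:complexity}. Part (i) applies to large networks of small agents, even when $s$ is proportional to $M$ and there are exponentially many fault sets. Part (ii) shows that the time cannot also be polynomial in $n$ unless $\mathrm P=\mathrm{PSPACE}$.

\section{Recursive implementation}
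Let $s<M/4$. The estimator keeps one polyhedron for each possible history of the last $L$ fault sets. When histories merge, it replaces their union by interval bounds in the coordinates supplied by the following lemma. The change of coordinates is the one used for interval observers \cite{mazenc}.

\begin{mylem}\label{lem:coord}
There are a matrix $J\ge0$, an orthogonal matrix $R$ and an invertible matrix $T$ such that $T_k=R^{-k}T$ satisfies $T_kK=JT_{k-1}$. Moreover, for each fixed matrix $H$ with $N$ columns,
\begin{equation}\label{coord}
\big\|\,|HT_k^{-1}|\,J^j\one\big\|\le c\|HK^j\|,\qquad j,k\ge0 .
\end{equation}
\end{mylem}

For each $W\in\cW$, fix a matrix $\Psi_W$ with $\Psi_We=\psi(e)$ for $e\in W$. Let $\cR_k^\sigma$ be the polyhedron of pairs $(x^-,x)$ satisfying
\begin{gather*}
\dist\big(x-Ax^--Bu(k-1),F_\sigma\big)\le\delta,\\
\|y(k-1)-Cx^-\|\le\delta,\qquad\|y(k)-Cx\|\le\delta .
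\end{gather*}
Write $\Post_k^\sigma(\cZ)$ for the set of $x$ such that $(x^-,x)\in\cR_k^\sigma$ for some $x^-\in\cZ$. For $k\ge L$ and $\alpha=(\alpha_1,\dots,\alpha_L)\in\Sigma^L$, put
\begin{equation}\label{window}
\cS_k^\alpha=\Post_k^{\alpha_L}\circ\cdots\circ\Post_{k-L+1}^{\alpha_1}(\R^{nM}).
\end{equation}
This convex set contains the states allowed by the last $L$ steps under history $\alpha$. Algorithm~\ref{alg} maintains subsets $\cZ_k^\alpha\subseteq\cS_k^\alpha$, whose union over $\alpha$ we denote by $\cZ_k$.

\begin{algorithm}[t]
\small
For each $\alpha\in\Sigma^L$, define $\cZ_L^\alpha$ by \eqref{window} with $k=L$ and with $\R^{nM}$ replaced by $\{x:\|x-\bar x\|\le d\}$\;
\For{$k=L+1,L+2,\dots$}{
 Choose $\sigma\in\Sigma$ and $(x^-,x)\in\cR_k^\sigma$ with $x^-\in\cZ_{k-1}$\;
 Output $\hat x(k)=x$ and $\hat f(k)=x-Ax^--Bu(k-1)$\;
 \For{each $\alpha\in\Sigma^L$}{
  Let $\cP_k^\alpha=\bigcup_{\tau\in\Sigma}\Post_k^{\alpha_L}\big(\cZ_{k-1}^{(\tau,\alpha_1,\dots,\alpha_{L-1})}\big)$\;
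  If $\cP_k^\alpha$ is empty, set $\cZ_k^\alpha=\emptyset$. Otherwise let $\cZ_k^\alpha$ consist of all $z\in\cS_k^\alpha$ with
  $\inf_{a\in\cP_k^\alpha}ha\le hz\le\sup_{a\in\cP_k^\alpha}ha$
  for every row $h$ of every matrix $T_k\Psi_W$, $W\in\cW$\;
 }
}
\caption{Recursive state-and-fault estimator.}\label{alg}
\end{algorithm}

\begin{mythm}\label{thm:filter}
Suppose that Assumption~\ref{as} holds with $s<M/4$. The number of reals stored by Algorithm~\ref{alg}, and the number and size of the linear programs that it needs per step, are bounded independently of $k$. In every scenario and for every $k>L$, we have $x(k)\in\cZ_k$ and
\[
\|x(k)-\hat x(k)\|\le cE_x(k),\quad \|f(k)-\hat f(k)\|\le cE_f(k).
\]
\end{mythm}

Lemma~\ref{lem:coord} and Theorem~\ref{thm:filter} are proved in Appendix~\ref{app:law}. The main point is that each merge adds only $O(\delta)$ to the uncertainty. Losing a fixed factor at each merge would turn polynomial growth into exponential growth.

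\begin{myrem}[Other fault models]
Theorems~\ref{thm:law} and~\ref{thm:filter} hold for \eqref{state}--\eqref{output} with arbitrary $A$ and $C$ and any finite family of nonzero subspaces $F_\sigma$, provided that $C$ is injective on every sum of four of them. This includes physically coupled agents.

To see this, note that in Lemma~\ref{lem:lip} the vector $e'-g'-A(e-g)$ is within $4\delta$ of a vector $z$ in such a sum. Thus $\|z\|\le c\|Cz\|\le c(\|e-g\|+\delta)$, and the lemma follows. For each $(\sigma,\tau)$ the exact transitions form the graph of a linear map, whose domain we take as a piece. The remaining proofs are unchanged, with $\bar L=(|\Sigma|^2+1)^{\dim\ker C}$.
\end{myrem}

\section{Illustrative examples}
\textit{Identical vehicles.} Let $A_i=A_0$ for all $i$. Every $\delta$-transition has an agent outside its two fault sets, so \eqref{path} gives $e'=Ae+O(\delta)$. Hence the conclusion of Lemma~\ref{lem:lip} holds for all $s<M/2$. That lemma is the only use of $s<M/4$ in the proofs of Theorems~\ref{thm:law} and~\ref{thm:filter}, so both theorems apply.

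Here $K$ is the restriction of $A_0$ to the range of $A_0^n$, and $H_f=0$. For the nine sampled double integrators with four faults simulated in \cite{source}, we obtain
\[
E_x(k)\asymp dk+\delta k^2,\qquad E_f(k)\asymp\delta .
\]
The faults can be estimated to the noise level forever, although the state error must grow quadratically.

\smallskip
\textit{A mode that only a moving fault can hide.} Let $M=5$, $s=1$ and $n=2$. Put $a_1=(1,0)$, $a_2=(0,1)$ and $a_3=(-1,-1)$, with indices modulo $3$. Choose nonzero numbers $\lambda_1,\lambda_2,\lambda_3$, not all equal, and define $P_j$ by
\[
P_ja_l=\lambda_la_{l+1}\qquad\text{for } l\ne j .
\]
No linear map satisfies this relation for all three $l$, so the $P_j$ are distinct. Let $A_1=A_2=P_1$, $A_3=A_4=P_2$ and $A_5=P_3$.

Three agents agree exactly when two of the $P_j$ agree, and this happens on the lines spanned by the $a_l$. Hence $Y=X$ consists of three lines, and we may take
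\[
K=\begin{bmatrix}0&0&\lambda_3\\ \lambda_1&0&0\\0&\lambda_2&0\end{bmatrix},\qquad \rho=|\lambda_1\lambda_2\lambda_3|^{1/3}.
\]
The order of $K$ exceeds the dimension of $\ker C$. For $\delta>0$, the optimal state error is bounded, linear or exponential according to whether $|\lambda_1\lambda_2\lambda_3|$ is less than, equal to or greater than one.

Now suppose that the faulty agent is unknown but fixed. An exact chain must then stay on one of the three lines, whereas $\varphi$ moves each line to the next. Every exact chain of two transitions therefore ends at zero. By \eqref{kernel}, the optimal error is at most $c\delta$ for $k\ge2$, whatever the value of $\lambda_1\lambda_2\lambda_3$.

\section{Conclusions}
When fewer than a quarter of the agents are faulty at each step, one finite matrix governs the optimal state and fault errors under bounded noise, and an estimator of fixed size attains them up to constant factors. From one quarter up to one half, no such law holds for all networks, and exponential growth is undecidable.

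We have not optimized the constants, which depend on the system and may be large. The lower bounds use process noise as well as measurement noise. Algorithm~\ref{alg} is centralized and keeps $|\Sigma|^L$ sets. Finding a small distributed estimator with the same guarantee remains open.

\appendices
\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}
We may assume that $\cS$ is nonempty. The convex hull of $\cS\cup\{0\}$ consists of the points $\theta z$ with $z\in\cS$ and $0\le\theta\le1$. It is therefore also within distance $\varepsilon$ of the union.

Suppose that for each $j$ there is $z_j\in\cS$ with $\dist(z_j,W_j)>2t^2\varepsilon$. Choose a functional $\ell_j$ of dual norm one that vanishes on $W_j$ and satisfies $\ell_j(z_j)=\dist(z_j,W_j)$. Let $z=t^{-1}\sum_j\theta_jz_j$, where the $\theta_j$ are independent and uniform on $[0,1]$. This point lies in the convex hull.

Given all variables except $\theta_j$, the value $\ell_j(z)$ is uniform on an interval of length greater than $2t\varepsilon$. Hence $|\ell_j(z)|\le\varepsilon$ has probability less than $1/t$. For some outcome, $\dist(z,W_j)\ge|\ell_j(z)|>\varepsilon$ for all $j$, a contradiction.\hfill$\Box$

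\section{Proofs of Lemmas~\ref{lem:lip} and~\ref{lem:core}}\label{app:core}
\noindent\textit{(Proof of Lemma~\ref{lem:lip}):}
Since $4s<M$, some agent $i$ is outside all four fault sets. For this agent,
\[
\|e'_i-g'_i-A_i(e_i-g_i)\|\le4\delta .
\]
By \eqref{path}, every block of $e'-g'$ is within $4(M-1)\delta$ of block $i$.\hfill$\Box$

\smallskip\noindent\textit{(Proof of Lemma~\ref{lem:core}):}
Let $m\ge1$ be the number of distinct pieces. Starting from one agent of $Q$ and adding only agents that lower the dimension, we find $Q'\subseteq Q$ with $U_{Q'}=U_Q$ and $|Q'|\le n+1$. Thus $m\le M^{n+1}$.

Since $Y_1\subseteq Y_0$, induction gives $Y_{k+1}\subseteq Y_k$. Give a subspace $W$ the weight $(m+1)^{\dim W}$, and let $\omega_k$ be the total weight of the components of $Y_k$. A component $W$ of $Y_k$ contributes to $Y_{k+1}$ in one of two ways.
\begin{itemize}
\item If $W$ lies in a piece, it contributes the subspace $\varphi(W)$, whose weight is no larger.
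\item Otherwise it contributes the $m$ subspaces $\varphi(W\cap U)$, where $U$ ranges over the pieces. Each has smaller dimension than $W$, so their total weight is strictly smaller.
\end{itemize}
The components of $Y_{k+1}$ are among these contributions. Hence $\omega_{k+1}\le\omega_k$. Equality requires that every component lie in a piece, and that $W\mapsto\varphi(W)$ be a dimension-preserving bijection onto the components of $Y_{k+1}$. The $\omega_k$ are positive integers and $\omega_0=(m+1)^n\le\bar L$, so equality holds for some $k<\bar L$.

For this $k$, we show by descending induction on $j$ that $Y_k$ and $Y_{k+1}$ have the same components of dimension $j$. A $j$-dimensional component $W'$ of $Y_{k+1}$ lies in a component $W$ of $Y_k$. If $\dim W>j$, then $W$ is a component of $Y_{k+1}$ by induction, contrary to the maximality of $W'$. Thus $W'=W$. Both arrangements have equally many components of dimension $j$, which completes the induction.

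It follows that $Y_{k+1}=Y_k$, and we take $L=k+1$. Finally, $\sum_{W\in\cW}\dim W\le\omega_L\le\bar L$.\hfill$\Box$

\section{Proofs of Theorems~\ref{thm:law} and~\ref{thm:filter}}\label{app:law}
\subsection{Properties of the linearization}
The coordinates of $\psi$ are linearly independent functions, so $\psi(Y)$ spans $\R^N$. Since $K\psi(Y)=\psi(Y)$, the matrix $K$ is invertible. The coordinates of $e$ belong to $\cH$, so $\|\psi(e)\|\asymp\|e\|$ on $Y$.

Because $\psi(Y)$ spans $\R^N$, the expression on the right of
\begin{equation}\label{normeq}
\|H\|\asymp\max_{e\in Y,\ \|e\|\le1}\|H\psi(e)\|
\end{equation}
is a norm on matrices of any fixed size with $N$ columns. This proves \eqref{normeq}. Together with \eqref{lift} and the invertibility of $K$, it gives
\begin{equation}\label{powers}
\|K^j\|\asymp\max_{W\in\cW}\|\varphi^j|_W\|,\qquad \|H_xK^j\|\asymp\|K^j\| .
\end{equation}
In particular, $G_{H_x}\asymp G_{I_N}$.

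The map $\psi$ is Lipschitz on $Y$. Indeed, let $e\in W$ and $g\in W'$ with $W,W'\in\cW$. Applying \eqref{kernel} to the map $W\to\R^{nM}/W'$ gives $z\in W\cap W'$ with $\|e-z\|\le c\|e-g\|$. Then
\[
\|\psi(e)-\psi(g)\|\le\|\psi(e-z)\|+\|\psi(z-g)\|\le c\|e-g\| .
\]
We extend $\psi$ to a Lipschitz map on $\R^{nM}$, by replacing each coordinate $h$ with $z\mapsto\inf_{e\in Y}(h(e)+c\|z-e\|)$.

\begin{mylem}\label{lem:shadow}
If $e$ is the endpoint of a chain of $L$ $\delta$-transitions, then $\dist(e,Y)\le c\delta$. If in addition $(e,e')$ is a $\delta$-transition, then
\begin{gather*}
\psi(e')=K\psi(e)+O(\delta),\qquad e'=H_x\psi(e)+O(\delta),\\
e'-Ae=H_f\psi(e)+O(\delta).
\end{gather*}
\end{mylem}
\begin{proof}
Let the chain be $e(0),\dots,e(L)=e$, with fault sets $\sigma_j,\tau_j$. Consider the linear map that sends a sequence to all the vectors $Ce(j)$ and all the classes of $e(j)-Ae(j-1)$ modulo $F_{\sigma_j}+F_{\tau_j}$. Its kernel consists of exact chains, and these end in $Y_L=Y$. There are finitely many choices of fault sets, so \eqref{kernel} gives $g\in Y$ with $\|e-g\|\le c\delta$.

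The pair $(g,\varphi(g))$ is a $\delta$-transition. Lemma~\ref{lem:lip} therefore gives $e'=\varphi(g)+O(\delta)$. The three formulas follow from \eqref{lift} at $g$ and the Lipschitz property of $\psi$.
\end{proof}

\noindent\textit{(Proof of Lemma~\ref{lem:coord}):}
A Jordan block with eigenvalue $\lambda\ne0$ is similar to $\lambda(I+\Delta)$, where $\Delta$ is the upper shift. The real Jordan form therefore gives $K=T^{-1}JRT$, where $J$ and $R$ are block diagonal with blocks
\[
|\lambda_b|(I_{\nu_b}+\Delta)\otimes I\qquad\text{and}\qquad I_{\nu_b}\otimes R_b .
\]
Here $R_b$ is the sign of $\lambda_b$ if $\lambda_b$ is real, and the planar rotation by $\arg\lambda_b$ otherwise. Since $J$ and $R$ commute, $T_kK=JT_{k-1}$.

Split the columns of $HT^{-1}$ in block $b$ into cells $H_{b,1},\dots,H_{b,\nu_b}$, each as wide as $R_b$. The cells of $HT_k^{-1}$ are $H_{b,l}R_b^k$. Ignore the blocks whose cells all vanish, and let $l_b$ be the first index with $H_{b,l_b}\ne0$. The left side of \eqref{coord} is at most
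\[
c\sum_b|\lambda_b|^j(1+j)^{\nu_b-l_b}.
\]
On the other hand, $\|HK^j\|\asymp\|HT^{-1}J^j\|$. The last cell of block $b$ in $HT^{-1}J^j$ is
\[
|\lambda_b|^j\sum_{l\ge l_b}\binom{j}{\nu_b-l}H_{b,l},
\]
and the sum is a polynomial in $j$ of degree exactly $\nu_b-l_b$. This proves \eqref{coord} for large $j$. The finitely many other $j$ are covered by enlarging $c$, because $HK^j\ne0$ unless $H=0$.\hfill$\Box$

\subsection{Upper bound}
By construction, $\cZ_k^\alpha\subseteq\cS_k^\alpha$ for $k\ge L$. It follows that $\cP_k^\alpha\subseteq\cS_k^\alpha$, and hence $\cP_k^\alpha\subseteq\cZ_k^\alpha$, for $k>L$. By induction, $x(k)\in\cZ_k^\alpha$ when $\alpha$ lists the last $L$ sets of the true schedule. In particular, the choice in the output step is always possible.

Each $\cS_k^\alpha$ is the projection of a polyhedron in $(L+1)nM$ variables, specified by the recent inputs and outputs. For $k>L$, the set $\cZ_k^\alpha$ requires only $2N|\cW|$ further numbers and an emptiness flag. Each of these, and the output, is obtained from a fixed number of linear programs of fixed size. The matrix $T_k=R^{-1}T_{k-1}$ is updated recursively. This proves the storage and work claims of Theorem~\ref{thm:filter}.

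The difference of a pair in $\cR_k^\sigma$ and a pair in $\cR_k^\tau$ is a $\delta$-transition. By Lemma~\ref{lem:shadow}, the convex set $\cS_k^\alpha-\cS_k^\beta$ is within $c\delta$ of $Y$. By Lemma~\ref{lem:convex}, it is within $c\delta$ of a single component $W=W(k,\alpha,\beta)$. The maps $\psi$ and $\Psi_W$ are Lipschitz and agree on $W$, so
\begin{equation}\label{almostlinear}
\psi(z)=\Psi_Wz+O(\delta),\qquad z\in\cS_k^\alpha-\cS_k^\beta .
\end{equation}
The constant does not depend on $k,\alpha,\beta$.

For $k\ge L$, define $r(k)$ by the entrywise supremum
\[
r(k)=\sup_{a,b\in\cZ_k}|T_k\psi(a-b)| .
\]
Applying Lemma~\ref{lem:lip} $L$ times with $(g,g')=(0,0)$ gives $r(L)\le c(d+\delta)\one$. We claim that
\begin{equation}\label{radius}
r(k)\le Jr(k-1)+c\delta\one,\qquad k>L .
\end{equation}

Fix $\alpha,\beta$ with $\cP_k^\alpha$ and $\cP_k^\beta$ nonempty, and let $W$ be as in \eqref{almostlinear}. Any $a\in\cP_k^\alpha$ and $b\in\cP_k^\beta$ have predecessors $a^-,b^-\in\cZ_{k-1}$. The difference $a^--b^-$ ends a chain of $L$ $\delta$-transitions, and the $T_k$ are uniformly bounded. Lemma~\ref{lem:shadow} thus gives
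\[
T_k\psi(a-b)=JT_{k-1}\psi(a^--b^-)+O(\delta).
\]
Using \eqref{almostlinear} and $J\ge0$, we obtain
\begin{equation}\label{rows}
|T_k\Psi_W(a-b)|\le Jr(k-1)+c\delta\one .
\end{equation}
Now take $a'\in\cZ_k^\alpha$ and $b'\in\cZ_k^\beta$. For every row $h$ of $T_k\Psi_W$, the algorithm ensures that
\[
\inf_{a,b}h(a-b)\le h(a'-b')\le\sup_{a,b}h(a-b),
\]
where $a\in\cP_k^\alpha$ and $b\in\cP_k^\beta$. Hence \eqref{rows} also holds for $a',b'$. A second use of \eqref{almostlinear} proves \eqref{radius}.

Iterating \eqref{radius} gives, for $k>L$,
\[
r(k-1)\le cd\,J^{k-1-L}\one+c\delta\sum_{j=0}^{k-1-L}J^j\one .
\]
Let $x^-$ be the point chosen in the output step, and put $e=x(k-1)-x^-$ and $e'=x(k)-\hat x(k)$. Lemma~\ref{lem:shadow} applies to $(e,e')$, and $f(k)-\hat f(k)=e'-Ae-v(k)$. So the two errors equal $H\psi(e)+O(\delta)$, with $H=H_x$ and $H=H_f$ respectively. By \eqref{coord},
\begin{align*}
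\|H\psi(e)\|&\le\big\|\,|HT_{k-1}^{-1}|\,r(k-1)\big\|\\
&\le cd\|HK^{k-1-L}\|+c\delta\sum_{j<k}\|HK^j\| .
\end{align*}
Since $K$ is invertible, $\|HK^{k-1-L}\|\le c\|HK^k\|$. The errors of Algorithm~\ref{alg} are therefore at most $cG_{H_x}(k)$ and $cG_{H_f}(k)$.

\subsection{Lower bound}
Each $W\in\cW$ lies in a piece. We can therefore choose $\sigma(W),\tau(W)\in\Sigma$ with
\[
\varphi(e)-Ae\in F_{\sigma(W)}+F_{\tau(W)},\qquad e\in W .
\]
Let $\Omega$ consist of the schedules $(\sigma(\varphi^{j-1}W))_{j\ge1}$ and $(\tau(\varphi^{j-1}W))_{j\ge1}$ for $W\in\cW$. They are periodic because $\varphi$ permutes $\cW$.

Fix $k>L$ and $W\in\cW$. Put $\epsilon_0=d$ and $\epsilon_j=\delta$ for $j\ge1$. Choose $z_j\in\varphi^jW$ with $\|z_j\|\le\epsilon_j$ for $0\le j<k$, and let $z_k=0$. Define
\[
e(0)=z_0,\qquad e(j)=\varphi(e(j-1))+z_j\in\varphi^jW .
\]
Write $\varphi(e(j-1))-Ae(j-1)=f(j)-f'(j)$, where $f$ and $f'$ follow the two schedules associated with $W$.

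Consider two scenarios without measurement noise. The first has initial state $\bar x+z_0$, faults $f$ and process noise $v(j)=z_j$. The second has initial state $\bar x$, faults $f'$ and no process noise. Their states differ by $e(j)\in\ker C$, so their outputs agree up to time $k$. Since $\psi$ is linear on each component, their states and faults at time $k$ differ by
\[
H\psi(e(k-1))=\sum_{j=0}^{k-1}HK^{k-1-j}\psi(z_j),
\]
with $H=H_x$ and $H=H_f$ respectively.

For a coordinate $l$, choose each $z_j$ to maximize coordinate $l$ of its own summand. These maxima are nonnegative. Now average over the $nM|\cW|$ pairs $(l,W)$. For each $j$, the subspace $\varphi^jW$ runs through all of $\cW$. By \eqref{normeq}, some pair therefore gives a difference of norm at least
\[
c\Big(d\|HK^{k-1}\|+\delta\sum_{j=0}^{k-2}\|HK^j\|\Big).
\]

Finally, take any schedule in $\Omega$ and $z\in F_{\sigma_k}$ with $\|z\|=\delta/(1+\|C\|)$. Compare the disturbance-free scenario from $\bar x$ with the one that differs only by $f(k)=z$ and $w(k)=-Cz$. Their outputs agree up to time $k$, while their states and faults at time $k$ differ by $z$.

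Since $k\ge2$ and $\|HK^{j+1}\|\le c\|HK^j\|$, these two constructions give
\[
E_x^\Omega(k)\ge cG_{H_x}(k),\qquad E_f^\Omega(k)\ge cG_{H_f}(k).
\]
We also have $E_x^\Omega\le E_x$ and $E_f^\Omega\le E_f$. Together with the upper bound, this proves Theorems~\ref{thm:law} and~\ref{thm:filter}.\hfill$\Box$

\smallskip\noindent\textit{(Proof of Corollary~\ref{cor}):}
If $K$ is nonempty, it is invertible and $\|K^j\|\asymp(1+j)^{\nu-1}\rho^j$. Summing gives the three cases. Let $p_W$ be the length of the cycle of $W$. Then $\varphi^{p_W}|_W$ is a linear automorphism of a space of dimension at most $n$. Comparing growth rates in \eqref{powers} gives $\nu\le n$ and
\begin{equation}\label{monodromy}
\rho=\max_{W\in\cW}\rho\big(\varphi^{p_W}|_W\big)^{1/p_W},
\end{equation}
where $\rho(\cdot)$ denotes the spectral radius.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}
Statement (a) implies (b), (c) and (d) by Corollary~\ref{cor}, Theorem~\ref{thm:law} and Theorem~\ref{thm:complexity}(i).

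Suppose that $M/4\le s<M/2$. Give $M-2s$ agents a matrix $P_1$, and give the other $2s$ agents a matrix $P_2$. Each group has at most $2s$ members. Let $\pi_k$ be the largest norm of a product of $k$ factors from $\{P_1,P_2\}$, with $\pi_0=1$.

Consider any sequence
\begin{equation}\label{switched}
\xi(0)=0,\quad \xi(j)=P_{t_j}\xi(j-1)+\zeta_j,\quad\|\zeta_j\|\le1 .
\end{equation}
The vector $\one\otimes P_{t_j}\xi(j-1)-A(\one\otimes\xi(j-1))$ has at most $2s$ nonzero blocks. As in the lower bound above, $\one\otimes\xi(j)$ is the difference of two scenarios with equal outputs. Thus $E_x(k)\ge\|\xi(k)\|/2$.

Conversely, let $e$ be the difference of two scenarios with equal outputs. Let $i(j)$ be the least agent outside both fault sets at time $j$. By \eqref{path}, $e_1(j)=A_{i(j)}e_1(j-1)+O(1)$, and $e(0)=0$. Hence
\begin{equation}\label{sumprod}
\|e(k)\|\le c\sum_{j=1}^k\|A_{i(k)}\cdots A_{i(j+1)}\| .
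\end{equation}
The two estimates give
\begin{equation}\label{sandwich}
\tfrac12\pi_{k-1}\le E_x(k)\le c\sum_{j<k}\pi_j .
\end{equation}

\textit{Failure of (d).} By \eqref{sandwich}, $\limsup_kE_x(k)^{1/k}>1$ if and only if the joint spectral radius $\lim_k\pi_k^{1/k}$ exceeds one. Blondel and Tsitsiklis \cite[Theorem~2]{blondel} proved that no algorithm decides, given two square rational matrices, whether their joint spectral radius is at most one.

\textit{Failure of (b) and (c).} We use a rotation-and-projection pair of the kind introduced by Protasov and Jungers \cite{protasov}; see also \cite{morris}. Let $n=3$. Let $P_1$ rotate the first two coordinates by an angle $\theta$ that is an irrational multiple of $\pi$, and fix the third. Let
\[
P_2(a,b,z)=(a,0,z+b).
\]
Each use of $P_2$ lowers $a^2+b^2$ by the square of the change in $z$. The Cauchy--Schwarz inequality gives $\pi_k\le c\sqrt{k+1}$, so $E_x(k)\le ck^{3/2}$.

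Every fixed product $P$ of the two matrices satisfies $\|P^j\|=O(\sqrt j)$. By the Jordan form, its powers are bounded. For two periodic schedules, the sequence $i(j)$ is periodic, so the products in \eqref{sumprod} are bounded. Therefore $E_x^\Omega(k)=O(k)$ for every finite set $\Omega$ of periodic schedules.

It remains to show that $E_x(k)/k\to\infty$. There are integers $t\ge1$ for which $t\theta\equiv\epsilon\pmod{2\pi}$ with $\epsilon>0$ arbitrarily small. In \eqref{switched}, repeat the word consisting of one use of $P_2$ followed by $t$ uses of $P_1$. Take $\zeta_j=(1,0,0)$ at each use of $P_2$, and $\zeta_j=P_1^l(1,0,0)$ at the $l$-th rotation after it.

At the end of each period, the state has the form $(a\cos\epsilon,a\sin\epsilon,z)$. Over the next period, $z$ increases by $a\sin\epsilon$ and $a$ becomes $a\cos\epsilon+t+1$. Thus $a$ tends to $(t+1)/(1-\cos\epsilon)$. Since a period has $t+1$ steps,
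\[
\liminf_k\frac{E_x(k)}{k}\ge\frac{\sin\epsilon}{2(1-\cos\epsilon)} .
\]
Letting $\epsilon\to0$ proves the claim, and (c) fails. No sequence $k^\mu\lambda^k$ as in (b) is both superlinear and $O(k^{3/2})$, so (b) fails too.\hfill$\Box$

\section{Proof of Theorem~\ref{thm:complexity}}\label{app:complexity}
We identify $\ker C$ with $\R^n$.

\subsection{The algorithm}
For each nonempty $Q'$ with $|Q'|\le n+1$, compute $U_{Q'}$. Retain it if at least $M-2s$ agents agree on it with the agents of $Q'$. By Appendix~\ref{app:core}, this lists exactly the pieces. Then iterate \eqref{recursion}, retaining only maximal subspaces. At most $\bar L$ iterations are needed, each with at most $\bar L$ components.

To bound the size of the numbers, clear denominators and store each subspace by an integer basis. Applying some $A_i$ adds polynomially many bits. Intersecting with a piece also multiplies the bit length by a factor depending only on $n$. An intersection is needed only when it lowers the dimension, so at most $n$ intersections occur in the ancestry of any subspace. For fixed $n$, all bit lengths are therefore polynomial.

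An element of $\cH$ is a family of linear forms on the components that agree on pairwise intersections. A basis of $\cH$, and then $K$, is obtained by rational linear algebra. By \eqref{monodromy}, comparing $\rho$ with one amounts to locating the roots of at most $\bar L$ rational polynomials of degree at most $n$ relative to the unit circle. This is decidable, and takes polynomial time for fixed $n$. Part (i) follows.

\subsection{Hardness}
\textit{A Boolean problem.} Let $F:\{0,1\}^\ell\to\{0,1\}^\ell$ be given by a list of instructions $b_i\leftarrow1-b_jb_l$. Call $b$ \emph{immortal} if every iterate $F^j(b)$, $j\ge0$, has first bit one.

Deciding whether an immortal $b$ exists is PSPACE-hard, by the usual clock argument. Take a halting deterministic polynomial-space machine and an input. Let $b$ hold a flag as its first bit, a configuration, a binary counter whose range exceeds the running time, and work bits. If the configuration is accepting, $F$ restores the initial configuration and clears the counter. Otherwise $F$ advances both. It sets the flag to zero exactly when the counter overflows. If the machine accepts, its initial configuration gives an immortal $b$. Conversely, an immortal $b$ must be reset twice, so the machine accepts.

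\textit{Teams and stages.} Split the agents into $t=\lceil M/(2s)\rceil\ge3$ teams, all but the last of size $2s$. Agents in a team share a matrix. One team has at most $2s$ members, and any two teams have more. Hence $\varphi(\xi)$ is defined exactly when all teams except at most one agree at $\xi$.

A \emph{stage} is a $t$-tuple of linear maps between two spaces. It \emph{accepts} $\xi$ if all but at most one of the images coincide, and its output is that common image. Given a cycle of stages $V_0\to V_1\to\dots\to V_p=V_0$, let $\R^n=V_0\oplus\dots\oplus V_{p-1}$. Give each team twice the block-cyclic matrix formed from its maps.

A vector of $V_0$ that is accepted around the cycle forever yields an infinite orbit of $\varphi$, with an extra factor $2^k$ at time $k$. Conversely, along an infinite orbit of $\varphi$, each of the $p$ summands travels around the cycle and is accepted forever.

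Fix $\kappa\ge1$ with $2^{\kappa+1}\ge t$. Encode $b$ by the vector
\[
\chi(b)=(b_S)_{|S|\le\kappa}\in V_0,\qquad b_S=\prod_{i\in S}b_i,\quad b_\emptyset=1 .
\]
Any linear map is a stage, with all teams equal. We need two further kinds of stage.

\textit{Tests.} Given linear maps $\Lambda_1,\Lambda_2$, let team~1 return $(\xi,\Lambda_1\xi,0)$, let team~2 return $(\xi,0,\Lambda_2\xi)$, and let the other teams return $(\xi,0,0)$. This stage accepts exactly when $\Lambda_1\xi=0$ or $\Lambda_2\xi=0$. Its output is $(\xi,0,0)$, from which a linear stage removes the zeros.

For each bit $i$, apply this test with
\[
\Lambda_1\xi=(\xi_{S\cup\{i\}})_S,\qquad\Lambda_2\xi=(\xi_{S\cup\{i\}}-\xi_S)_S,
\]
where $|S|<\kappa$ and $i\notin S$. Passing means that $\xi_{S\cup\{i\}}=b_i\xi_S$ for one $b_i\in\{0,1\}$ and all these $S$. So $\xi$ passes all $\ell$ tests if and only if it is a multiple of some $\chi(b)$. One more test, with $\Lambda_1\xi=\Lambda_2\xi=\xi_{\{1\}}-\xi_\emptyset$, forces $b_1=1$ for nonzero multiples.

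\textit{Products.} Let $|S|=\kappa+1$, and assign distinct points $g\in\{0,1\}^S$ to the teams. The indicator of $g$ is a multilinear polynomial in which $b_S$ has coefficient $\pm1$. Adding it to $b_S$, or subtracting it, gives a polynomial $q_g$ of degree at most $\kappa$ that equals $b_S$ except when $b|_S=g$.

Thus $q_g$ is a linear form in $\chi(b)$. Let each team copy the current vector and append the value of its form. On a multiple of $\chi(b)$, at most one team is wrong. The stage therefore accepts, and appends the same multiple of $b_S$.

After an instruction $b_i\leftarrow1-b_jb_l$, each coordinate of the new encoding is a multilinear polynomial of degree at most $\kappa+1$ in the old bits. We implement the instruction by appending all monomials of degree $\kappa+1$ and then applying a linear stage.

\textit{The reduction.} Let the cycle perform the tests and then the instructions of $F$. For fixed $(M,s)$, the number $\kappa$ is constant, so the construction takes polynomial time.

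If $b$ is immortal, $\chi(b)$ starts an infinite orbit of $\varphi$ with norm at least $2^k$ at time $k$. This orbit lies in $Y$ from time $L$ on, so $\rho\ge2$ by \eqref{powers}.

If no $b$ is immortal, a summand that is accepted forever must be zero when it reaches $V_0$. Hence every infinite orbit of $\varphi$ reaches zero. By Lemma~\ref{lem:core}, a nonzero point of $Y$ has an infinite orbit that never reaches zero. Therefore $Y=\{0\}$ and $K$ is empty. This proves (ii).\hfill$\Box$

\end{document}
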